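# Assign and Appraise in the Worst Case: Long-Run Performance of Collaborative Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assignment and appraisal model of Huang, Paccagnan, Mei, and Bullo, team members rate one another by observed performance and pass work along these ratings. We ask what fraction of the optimal total utility is secured in time average, in the worst case over performance functions and over initial states with given cycle constants. For donor-controlled work flow on a connected network with reciprocal links, this fraction is positive if and only if the network is complete. When even one link is missing, there are teams whose expert should do almost all of the work but, from an open set of initial states, does almost none. These teams have power law performance functions, and only the expert has a different exponent. On complete networks the fraction is at least $1/D$, where $D$ is the largest cross ratio of the appraisals, and for large $D$ it can be as small as a negative power of $D$. For average-appraisal work flow on any strongly connected network the fraction is exactly $d/n$, where $n$ is the team size and $d$ is the smallest number of appraisers of a member.

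## I. Introduction

A team uses its members well only if it knows who is good at what. Psychologists call this shared knowledge a transactive memory system [2]. The knowledge has to be acquired by watching people work, and what is seen depends on how much work each person has been given. A weak member with little to do can look better than an expert. Whether repeated observation corrects such impressions is a question about dynamics.

### A. Problem description

Huang *et al.* [1] formalize this question with the assignment and appraisal (ASAP) model. Appraisals follow replicator dynamics, and work moves by one of two rules. Under *donor-controlled* flow, members pass on their own work in proportion to their own appraisals. Under *average-appraisal* flow, each workload tracks the mean appraisal that its holder receives.

For donor-controlled flow, [1, Theorem 10] proves convergence to the optimal workload for two members and for rank-one appraisals. It covers other strongly connected networks under a boundedness hypothesis supported by simulation. Average-appraisal flow can miss the optimum on such networks [1, Lemma 11]. The authors conclude that the donor-controlled rule needs less from the network.

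We study how far these results extend when much less than convergence is required. A team that keeps oscillating may still perform well on average. We therefore ask only that its time-averaged performance be a fixed fraction of the optimum, and we call the best such fraction the *worst-case efficiency* (Definition 3).

### B. Contributions

All networks below are strongly connected and have positive self-appraisals.

(i) For donor-controlled flow, the worst-case efficiency is zero on every incomplete network with reciprocal links, whatever its cycle constants (Theorem 8). The examples use power laws in which one member has a different exponent, and they fail from an open set of initial states. No appraisal tends to zero, and the members' time-averaged performances become equal.

(ii) On complete networks, the efficiency of donor-controlled flow is at least $1/D$, where $D$ is the largest cross ratio of the appraisal matrix. For $n\ge3$ and large $D$ it can be at most $D^{-c}$, with an absolute constant $c>0$ (Theorem 9). We do not determine the best exponent.

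(iii) On a path of three members, the loss in (i) can start from any prescribed appraisals, given a suitable team and initial workload. The optimal equilibrium there is always locally exponentially stable, so linearization cannot detect the loss (Lemma 10).

(iv) For average-appraisal flow, the worst-case efficiency is exactly $d/n$, where $d$ is the minimum in-degree counting self-loops (Theorem 11).

For example, delete one two-way link from the complete network on $n\ge3$ members. Average-appraisal flow still secures a fraction $1-1/n$ of the optimum, while donor-controlled flow secures no positive fraction.

### C. Related works

*Appraisal networks:* Mei *et al.* [3] model collective learning by appraisal dynamics with a centralized assignment. The closest work to ours is [1], from which we take the model, the performance measures, and the reduced coordinates. We know of no earlier analysis of time-averaged performance for this model.

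*Regret and efficiency:* Replicator dynamics have bounded regret [4]. Converting a regret bound into a welfare bound is the method of Blum *et al.* [5] and Roughgarden [6]. Our positive results apply this method.

*Oscillations in adaptive routing:* Bianchin and Pasqualetti [7] couple replicator routing to traffic dynamics and find oscillations on two parallel roads. Chotibut *et al.* [8] show that discrete-time multiplicative weights can approach the worst possible average cost in a routing game. In their example the equilibrium is repelling and regret does not vanish. In our three-member example, time is continuous, regret is bounded, and the equilibrium is attracting. The mechanism is a form of integrator windup [9], and its alternating phases recall the scheduling instabilities of Kumar and Seidman [10].

### D. Paper organization

Section II states the model and defines efficiency. Section III contains the main construction. Sections IV and V treat the two work flows.

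### E. Notation

Let $\mathbf 1$ be the all-ones vector and $\operatorname{int}(\Delta_n)$ the set of positive vectors in $\mathbb R^n$ with unit sum, where $n\ge2$. Write $\langle f\rangle_T=\frac1T\int_0^Tf(t)\,dt$. A nonnegative matrix $B$ is *admissible* if it is row-stochastic and irreducible with positive diagonal. It is *reciprocal* if $b_{ij}>0$ implies $b_{ji}>0$. Let $d(B)$ be the smallest number of positive entries in a column of $B$. For $B>0$, let
$$D(B)=\max_{i,j,k,l}\frac{b_{ij}b_{kl}}{b_{il}b_{kj}}.$$
Thus $\ln D(B)$ is Birkhoff's projective diameter [11], and $D(B)=1$ exactly when $B$ has rank one.

## II. Problem Framework and ASAP Model

### A. Model description

Member $i$ has workload $w_i$, performance $p_i(w_i)$, and appraisal $a_{ij}$ of member $j$. We write $p=(p_i(w_i))_i$. A *team* is a list of functions obeying the general assumption of [1].

**Assumption 1 (Performance functions).** Each $p_i:(0,1]\to[0,\infty)$ is continuously differentiable, convex, strictly decreasing, integrable, and unbounded near $0$.

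**Definition 2 (ASAP model [1]).** From an admissible $A(0)$ and $w(0)\in\operatorname{int}(\Delta_n)$, the state evolves by
$$\dot a_{ij}=a_{ij}\big(p_j-(Ap)_i\big),\qquad \dot w=-w+A^\top q. \tag{1}$$
Here $q=w$ for donor-controlled flow and $q=\mathbf 1/n$ for average-appraisal flow.

At all times, $w$ lies in $\operatorname{int}(\Delta_n)$ and $A$ is row-stochastic with an unchanged zero pattern [1, Lemma 4]. For an admissible $B$ and $x\in\mathbb R^n$, define
$$\mathcal A(x)_{ij}=\frac{b_{ij}e^{x_j}}{\sum_k b_{ik}e^{x_k}}. \tag{2}$$
Differentiation shows that $A=\mathcal A(x)$ solves the first equation of (1) when $\dot x=p$. This is the reduction of [1, Theorem 8] in logarithmic coordinates. The set $[B]=\{\mathcal A(x):x\in\mathbb R^n\}$ is therefore invariant. It is parametrized by $x$ modulo $\mathbf 1$. Its matrices share their zero pattern, their cross ratios, and their cycle constants, which are the products of $a_{ii}/a_{ij}$ around cycles.

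### B. Team performance and worst-case efficiency

The three performance measures of [1] are
$$\mathcal H_{\rm tot}=\sum_i\int_0^{w_i}p_i(s)\,ds,\qquad \mathcal H_{\rm avg}=\sum_iw_ip_i(w_i),\qquad \mathcal H_{\min}=\min_ip_i(w_i).$$
They satisfy $\mathcal H_{\min}\le\mathcal H_{\rm avg}\le\mathcal H_{\rm tot}$. By [1, Theorem 5], $\mathcal H_{\rm tot}$ has a unique maximizer $w^{\rm opt}$ on the simplex. It is interior, and all members have the same performance $p^*>0$ there. Put $\mathcal H^*=\mathcal H_{\rm tot}(w^{\rm opt})\ge p^*$.

**Definition 3 (Worst-case efficiency).** For an admissible $B$, let
$$\operatorname{eff}(B)=\inf\ \liminf_{T\to\infty}\frac{\langle\mathcal H_{\rm tot}\rangle_T}{\mathcal H^*}.$$
The infimum is over all teams and all initial states in $[B]\times\operatorname{int}(\Delta_n)$. We write $\operatorname{eff}_{\rm dc}$ for donor-controlled flow and $\operatorname{eff}_{\rm aa}$ for average-appraisal flow.

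Both of our guarantees follow from the next lemma.

**Lemma 4 (From regret to performance).** Consider a solution of (1) and let $\bar p_T=\max_j\langle p_j\rangle_T$. Then

(i) if $a_{ij}(0)>0$, then $\langle(Ap)_i\rangle_T\ge\langle p_j\rangle_T-O(1/T)$;

(ii) if $\langle q^\top Ap\rangle_T\ge\lambda\bar p_T-O(1/T)$ for some $\lambda\in(0,1]$, then
$$\liminf_{T\to\infty}\langle\mathcal H_{\rm tot}\rangle_T\ge\lambda\mathcal H^*,\qquad \liminf_{T\to\infty}\langle\mathcal H_{\rm avg}\rangle_T\ge\lambda p^*. \tag{3}$$

*Proof.* Regarding statement (i), equation (1) gives
$$\int_0^T\big(p_j-(Ap)_i\big)\,dt=\ln\frac{a_{ij}(T)}{a_{ij}(0)}\le-\ln a_{ij}(0).$$

Regarding statement (ii), the bounded function $\mathcal H_{\rm tot}$ has time derivative $q^\top Ap-\mathcal H_{\rm avg}$. Hence $\langle\mathcal H_{\rm avg}\rangle_T\ge\lambda\bar p_T-O(1/T)$. Some $j$ has $\langle w_j\rangle_T\le w_j^{\rm opt}$, so Jensen's inequality gives $\bar p_T\ge p^*$. This proves the second bound.

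By concavity, $\mathcal H^*\le\mathcal H_{\rm tot}(w)+p^\top(w^{\rm opt}-w)$. Averaging gives
$$\mathcal H^*\le\langle\mathcal H_{\rm tot}\rangle_T+\bar p_T-\langle\mathcal H_{\rm avg}\rangle_T\le\langle\mathcal H_{\rm tot}\rangle_T+(\lambda^{-1}-1)\langle\mathcal H_{\rm avg}\rangle_T+O(1/T).$$
The first bound follows from $\mathcal H_{\rm avg}\le\mathcal H_{\rm tot}$. ∎

## III. Properties of Donor-Controlled Work Flow: Traps

This section constructs states from which member 3, the expert, never again receives a substantial share of the work on average. We begin with three members and then add the others one at a time. To permit this, the construction must tolerate small errors.

Fix a nonnegative matrix $B$ with positive diagonal. For a set $S$ of members, define $\mathcal A^S(x)$ by (2) with all indices restricted to $S$.

**Definition 5 (Perturbed trajectories and traps).** An *$\epsilon$-trajectory* of $S$ is a $C^1$ curve $(x,w)$ in $\mathbb R^S\times(0,1)^S$, on a time interval starting at $0$, such that
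$$\dot x_i=p_i(w_i),\qquad \|\dot w+w-\mathcal A^S(x)^\top w\|_\infty\le\epsilon,\qquad 1-\epsilon\le\mathbf 1^\top w\le1.$$
Suppose $3\in S$. A *$\theta$-trap with tolerance $\epsilon>0$* is an open set $\Omega\subset\mathbb R^S\times(0,1)^S$ that meets $\{\mathbf 1^\top w=1\}$ and has the following property. For some $\mu>0$, every $\epsilon$-trajectory starting in $\Omega$ satisfies, for all $i,j\in S$ and all $t$,
$$w_i\ge\mu,\qquad |x_i-x_j|\le1/\mu,\qquad \int_0^tw_3\le\theta t+5. \tag{4}$$

In the next lemma, the expert's performance hardly depends on workload. Members 1 and 2 perform well only when nearly idle, and they do not observe each other. Suppose that member 1 holds the work. Then the idle member 2 outperforms the expert and rises in the expert's appraisal. Member 1 eventually hands the work to the expert, who forwards it to member 2. The handover overshoots and leaves member 1 idle enough to outperform the expert. The roles are now reversed.

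**Lemma 6 (A trap for three members).** Let $S=\{1,2,3\}$. Suppose that $b_{12}=b_{21}=0$ and that the other seven entries indexed by $S$ are positive. For $k=1,2$, put
$$c_k=\frac{b_{kk}b_{33}}{b_{k3}b_{3k}},\qquad z_k=x_k-x_3+\ln\frac{b_{kk}}{b_{k3}}.$$
Let $\phi$ satisfy Assumption 1, and let $U_m(y)=\int_y^1(\phi(s)-m)\,ds/s$ for $m=1,2$. Suppose that $0<3\delta<\alpha<1/40$ and
$$\phi(1/4)\le\tfrac12,\qquad \phi(10\alpha)\ge22,\qquad U_1(\alpha)\le-1,\qquad U_2(3\delta)\ge2. \tag{5}$$
Let $P=\phi(\delta)$, $\kappa\in(0,1]$, and $Z\ge C\big(P\ln(1/\delta)+\ln(1/\kappa)\big)$, where $C$ is a sufficiently large constant depending only on $c_1,c_2$. Take
$$p_1=p_2=\kappa\phi,\qquad p_3(s)=\kappa s^{-\beta},\qquad \beta=\frac1{10Z}.$$
Then $S$ has a $(10\kappa/Z)$-trap with tolerance $\epsilon=e^{-2N}$, where $N=200PZ\ln P$. Every $\epsilon$-trajectory starting in it satisfies $|z_1|,|z_2|\le N$.

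*Proof.* Write $u=w_3$ and
$$\sigma_k=a_{k3}=\frac1{1+e^{z_k}},\qquad \pi_k=a_{3k}=\frac{e^{z_k}/c_k}{1+e^{z_1}/c_1+e^{z_2}/c_2},\qquad \psi_k=\ln(1+e^{-z_k}).$$
An $\epsilon$-trajectory obeys
$$\begin{aligned}\dot z_k&=\kappa\big(\phi(w_k)-u^{-\beta}\big),\\ \dot w_k&=-\sigma_kw_k+\pi_ku+e_k,\\ \dot u&=\sigma_1w_1+\sigma_2w_2-(\pi_1+\pi_2)u+e_3,\end{aligned}$$
where the three errors have absolute value at most $\epsilon$.

Set $\xi=e^{-Z}$, $M=20Z\ln P$, and $T_*=3N/\kappa$. Then $P\ge22$, $N=10PM$, and $\epsilon\le e^{-M}\le\xi$. For large $C$,
$$\xi T_*\le\frac{\delta}{100P},\quad \xi\le\Big(\frac{\delta}{16}\Big)^2,\quad \xi\max\Big\{c_1,c_2,\frac{c_1}{c_2},\frac{c_2}{c_1}\Big\}\le1,\quad Z\ge2P\ln\frac1\delta. \tag{6}$$
The first inequality implies $\xi\le\kappa\delta/100$. Define also
$$f=\delta(\sigma_1+\sigma_2),\qquad G(u)=\frac{u^{1-\beta}}{1-\beta}.$$
Since $\beta\le1/2$, we have $u\le G(u)\le2\sqrt u$.

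For $\{i,j\}=\{1,2\}$, call a state *ready for $i$* if
$$\begin{gathered}z_i\le Z,\qquad \psi_i/\kappa\le U_2(3\delta)-1,\qquad 12Z\le z_j\le N/2,\\ w_i\ge3/4,\qquad w_j\ge2\delta,\qquad G(u)\ge f/4.\end{gathered} \tag{7}$$
We show that a trajectory ready for $i$ at time $0$ becomes ready for $j$ before time $T_*$. During this round it will satisfy
$$w_1,w_2\ge\delta,\qquad z_1,z_2\le N. \tag{8}$$
Each estimate uses only the past of the trajectory, so it remains valid if the time interval ends during a round. Note that (8) implies $\dot z_k\le\kappa P$.

*Step 1: the expert's performance.* Suppose that (8) has held so far. Then $f\ge\delta e^{-N}\ge4\epsilon$, $\dot f\le fu^{-\beta}$, and $\dot u\ge f-u-\epsilon$. At a time when $G(u)=f/4$, we have $u\le f/4$ and hence
$$\tfrac{d}{dt}G(u)\ge u^{-\beta}f/2>\dot f/4.$$
So $G(u)\ge f/4$ persists, and $u\ge(f/8)^2$. If $\min_kz_k\le2Z$, then $f\ge\delta e^{-2Z}/2$, and (6) gives $u\ge e^{-5Z}$. Therefore
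$$u^{-\beta}\ge1\ \text{ always},\qquad u^{-\beta}\le2\ \text{ whenever }\min_kz_k\le2Z. \tag{9}$$

*Step 2: the handover.* Let $t_1\le4Z/\kappa$ be the largest time such that (8) and $z_i\le2Z$ hold on $[0,t_1]$. On this interval $-2\kappa\le\dot z_j\le\kappa P$, so $4Z\le z_j<N$. By (6), $\sigma_j\le\xi$, $\pi_i\le\xi$, and $\pi_j\ge1/2$. Thus
$$\dot w_j\ge u/2-2\xi,\qquad \dot w_i=-\sigma_iw_i+r,\quad |r|\le2\xi. \tag{10}$$
In particular $w_j>\delta$.

Consider the two functions $E_m=\psi_i/\kappa+U_m(w_i)$. Since $\dot\psi_i=-\sigma_i\dot z_i$,
$$\dot E_m=\sigma_i(u^{-\beta}-m)-(\phi(w_i)-m)\,r/w_i.$$
The last term contributes at most $2P\xi T_*/\delta\le1/50$ in absolute value over the interval. By (9), the first term is nonnegative for $m=1$ and nonpositive for $m=2$. Initially $E_1\ge\ln(3/4)$ and $E_2\le U_2(3\delta)-1$. Consequently, on $[0,t_1]$,
$$E_1\ge-0.31,\qquad E_2<U_2(3\delta). \tag{11}$$

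The bound on $E_2$ limits the overshoot. It excludes $w_i=3\delta$, so $w_i>3\delta$. It also gives
$$-z_i\le\psi_i\le\kappa\int_{3\delta}^{w_i}(\phi(s)-2)\frac{ds}s\le P\ln\frac1\delta\le Z.$$
All inequalities in (8) are now strict on $[0,t_1]$. Hence either $t_1=4Z/\kappa$ or $z_i(t_1)=2Z$.

The bound on $E_1$ forces the overshoot. The function $\ell\mapsto U_1(e^{-\ell})$ is convex, and (5) gives $U_1(1/4)\le-\ln2$ and $U_1(\alpha)\le-1$. So $U_1\le-\ln2$ on $[\alpha,1/4]$. When $w_i$ lies in this range, (11) yields $\psi_i\ge\kappa/3$, and thus $\sigma_i=1-e^{-\psi_i}\ge\kappa/4$.

Let $z^\circ=\ln(4/\kappa-1)\in(0,Z)$, the value of $z_i$ at which $\sigma_i=\kappa/4$. Until $w_i$ first reaches $\alpha$, the inequality $z_i>z^\circ$ implies $w_i>1/4$ and hence $\dot z_i\le-\kappa/2$. Until then, therefore,
$$z_i(t)\le\max\{Z-\kappa t/2,\ z^\circ\},$$
and $\dot w_i\le-\kappa w_i/5$ for $t\ge2Z/\kappa$. It follows that $w_i$ reaches $\alpha$ at a first time $t_0<t_1$, with
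$$t_0\le\big(2Z+5\ln(1/\alpha)\big)/\kappa\le3Z/\kappa,\qquad |z_i(t_0)|\le Z.$$

On $[t_0,t_1]$, equation (10) gives $w_i\le2\alpha$. By (5) and (9), $20\kappa\le\dot z_i\le\kappa P$ there. Hence $t_1<4Z/\kappa$, so $z_i(t_1)=2Z$ and $t_1-t_0\ge Z/P\ge2\ln(1/\alpha)$. On the same interval $\dot u\le3\alpha-u/2$. We conclude that $u(t_1)\le7\alpha$ and
$$w_j(t_1)\ge1-\epsilon-9\alpha.$$

*Step 3: the holding phase.* Let $t_2\le T_*$ be the largest time such that (8) and $z_j\ge Z$ hold on $[t_1,t_2]$. Here $\dot w_j\ge-2\xi$, so $w_j\ge1-10\alpha>3/4$ and $w_i\le10\alpha$. By (5) and (9),
$$\dot z_j\le-\kappa/2,\qquad\text{and}\qquad \dot z_i\ge20\kappa\ \text{ whenever }\min_kz_k\le2Z. \tag{12}$$
In particular $z_i$ stays at least $2Z$. This gives $w_i\ge3\delta-2\xi T_*>2\delta$ and
$$\dot u\le e^{-\min_kz_k}+\epsilon-u/2. \tag{13}$$

We next bound $z_i$ from above. While $z_j>M$, consider an excursion of $z_i$ above $M$. After $2M$ time units of the excursion, (13) gives $u\le5e^{-M}$. From then on $u^{-\beta}\ge5^{-\beta}P^2\ge P$, so $\dot z_i\le0$. Thus $z_i\le M+2PM$ while $z_j>M$. Once $z_j\le M$, the phase lasts at most $2M/\kappa$ longer by (12), and $z_i$ gains at most $2PM$. Hence $z_i\le5PM=N/2$ throughout.

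Again (8) is strict. By (12), $t_2\le(4Z+2N)/\kappa<T_*$, so $z_j(t_2)=Z$. By (9), the descent of $z_j$ from $2Z$ to $Z$ takes at least $Z/(2\kappa)$ time units. During that descent $\dot z_i\ge20\kappa$, so $z_i(t_2)\ge12Z$. Finally, $\psi_j(t_2)\le\xi\le\kappa$. The state at $t_2$ is ready for $j$.

*Step 4: iteration.* The rounds repeat, and each lasts at least $Z/(2\kappa)$. Integrating the first inequality of (10) over the handover and (13) over the holding phase gives
$$\int_0^{t_2}u\,dt\le2(2+4\xi T_*)\le5.$$
Hence $\int_0^tu\le5+10\kappa t/Z$ for all $t$. At all times $-Z\le z_k\le N$, $w_1,w_2\ge\delta$, and $u\ge(\delta e^{-N}/8)^2$.

Let $\Omega$ be the set where (7) holds strictly for $i=1$. It contains the states with $(z_1,z_2)=(Z-1,13Z)$ and $w=(0.8,0.1,0.1)$, so it is the required trap. ∎

The next lemma shows that a sufficiently weak newcomer cannot release a team from a trap.

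**Lemma 7 (Adding a member).** Suppose that $S$ has a $\theta$-trap and that $p_k(1)>0$ for all $k\in S$. Let $j\notin S$ satisfy $b_{ij},b_{ji}>0$ for some $i\in S$, and fix $\gamma\in(0,1)$. For every sufficiently small $\nu>0$, the set $S\cup\{j\}$ with $p_j(s)=(\nu/s)^\gamma$ has a $\theta$-trap.

*Proof.* Let $\Omega,\epsilon,\mu$ describe the given trap. Put $y=e^{x_j-x_i}/\nu$ and $h=w_j/\nu$. Let $\Omega'$ consist of the states with $S$-part in $\Omega$ and $y,h\in(1/2,1)$. This set is open, and it meets $\{\mathbf 1^\top w=1\}$ for small $\nu$. Consider a $\nu^2$-trajectory starting in $\Omega'$.

Let $Y$ be a constant independent of $\nu$, to be fixed below. We work on the maximal initial interval on which $y,h\le Y$ and $|x_k-x_l|\le2/\mu$ for $k,l\in S$. There $w_j=O(\nu)$, $a_{kj}=O(\nu)$, and $a_{kl}=(1-a_{kj})\mathcal A^S(x)_{kl}$. For small $\nu$, the $S$-part is therefore an $\epsilon$-trajectory and satisfies (4).

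By (2) and (4), there is $L\ge2$, depending only on $B$, $\mu$, and $p_i$, such that for small $\nu$,
$$\frac yL\le\frac1\nu\sum_{k\in S}a_{kj}w_k\le Ly,\qquad \frac1L\le p_i(w_i)\le L,\qquad a_{jj}\le\frac12.$$
Hence
$$\frac yL-h-\nu\le\dot h\le Ly-\frac h2+\nu,\qquad h^{-\gamma}-L\le\frac{\dot y}y\le h^{-\gamma}-\frac1L. \tag{14}$$

For the upper bounds, set $h_1=L^{1/\gamma}$ and $y_1=L(h_1+2)$. During an excursion of $y$ above $y_1$, we have $\dot h\ge1$ when $h\le h_1$, and $\dot y\le0$ when $h\ge h_1$. So $\ln y$ gains at most $\int_0^{h_1}s^{-\gamma}ds$ during the excursion. This gives
$$y\le y_2:=y_1\exp\frac{h_1^{1-\gamma}}{1-\gamma},\qquad h\le h_2:=2Ly_2+2.$$
Choose $Y=h_2+1$. The bounds defining our interval are then strict, so it is the whole time interval of the trajectory.

For the lower bounds, set $h_0=1/h_1$ and $y_0=h_0/(8L)$, and take $\nu\le h_0/8$. During an excursion of $y$ below $y_0$, we have $\dot h\le h_0/4-h/2$. After time $\tau=2\ln(2h_2/h_0)$ of the excursion, $h\le h_0$ and hence $\dot y\ge0$. Thus $y\ge y_3:=y_0e^{-L\tau}$ at all times. If also $\nu\le y_3/(2L)$, then (14) gives $h\ge y_3/(2L)$. So (4) holds for $S\cup\{j\}$ with the same $\theta$ and a smaller $\mu$. ∎

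## IV. Performance Analysis for Donor-Controlled Work Flow

We now show that a reciprocal network has positive worst-case efficiency exactly when it is complete. The first theorem treats incomplete networks.

**Theorem 8 (No guarantee on incomplete reciprocal networks).** Consider (1) with donor-controlled flow. Let $B$ be admissible and reciprocal with at least one zero entry, and let $\gamma,\eta\in(0,1)$. After relabeling the members, there are $\beta\in(0,1)$ and $\rho_i>0$ such that the team
$$p_3(s)=s^{-\beta},\qquad p_i(s)=(\rho_i/s)^\gamma\quad(i\ne3)$$
has $w_3^{\rm opt}\ge1-\eta$, while every solution from a nonempty open subset of $[B]\times\operatorname{int}(\Delta_n)$ satisfies:

(i) $\limsup_{T\to\infty}\langle w_3\rangle_T\le\eta$;

(ii) $\limsup_{T\to\infty}\langle\mathcal H\rangle_T\le\eta\,\mathcal H(w^{\rm opt})$ for each $\mathcal H\in\{\mathcal H_{\rm tot},\mathcal H_{\rm avg},\mathcal H_{\min}\}$;

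(iii) the positive appraisals stay bounded away from zero, and $\langle p_i-p_j\rangle_T\to0$ for all $i,j$.

In particular, $\operatorname{eff}_{\rm dc}(B)=0$.

*Proof.* The network is connected and incomplete, so two members are at distance two. Call them 1 and 2, and call a common neighbor 3.

Take $\phi(s)=(\rho/s)^\gamma$ and $\alpha=22^{-1/\gamma}\rho/10$. Then $\phi(10\alpha)=22$ and
$$U_m(y)=\frac{\phi(y)-\phi(1)}\gamma+m\ln y.$$
In particular $U_1(\alpha)\le220/\gamma+\ln\alpha$. Choose $\rho$ so small that $\alpha<1/40$, the first three conditions of (5) hold, and $n\rho^\gamma/(1-\gamma)\le\eta/2$. Since $U_2(y)\to\infty$ as $y\to0$, every sufficiently small $\delta$ satisfies the remaining conditions.

Apply Lemma 6 with $\kappa=1$ and with $Z$ so large that $\theta=10/Z\le\eta^2/16$. Then add the other members by Lemma 7, each one adjacent to an earlier member, with parameters $\rho_i\le\rho$. This gives a $\theta$-trap for the whole team. Its states with $\mathbf 1^\top w=1$ define the required open set, because solutions of (1) are $\epsilon$-trajectories for every $\epsilon$.

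We have $p^*=p_3(w_3^{\rm opt})\ge1$. Hence $w_i^{\rm opt}\le\rho$ for $i\ne3$, and $w_3^{\rm opt}\ge1-n\rho\ge1-\eta$.

Statement (i) is immediate from (4). Regarding statement (ii),
$$\mathcal H_{\rm tot}(w)\le\frac{n\rho^\gamma}{1-\gamma}+2\sqrt{w_3}.$$
Jensen's inequality gives $\limsup_T\langle\mathcal H_{\rm tot}\rangle_T\le\eta/2+2\sqrt\theta\le\eta p^*$. Each of the three measures is at most $\mathcal H_{\rm tot}$ everywhere and at least $p^*$ at $w^{\rm opt}$.

Regarding statement (iii), the differences $x_i-x_j$ are bounded by (4). The claims follow from (2) and $\dot x=p$. ∎

These solutions do not converge to the optimum, so the boundedness hypothesis of [1, Theorem 10(iii)] fails for these teams. Statement (iii) shows that two natural substitutes for it, persistent links and equal average performances, do not imply even approximate optimality.

On a complete network, the member holding the work observes everyone whom the expert observes. This limits the loss.

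**Theorem 9 (Polynomial loss on complete networks).** Consider (1) with donor-controlled flow. Then

(i) if $B>0$ is row-stochastic, every solution with $A(0)\in[B]$ satisfies (3) with $\lambda=1/D(B)$, and hence $\operatorname{eff}_{\rm dc}(B)\ge1/D(B)$;

(ii) there are absolute constants $c,D_0>0$ such that, for every $n\ge3$ and $D\ge D_0$, some row-stochastic $B>0$ has $D(B)=D$ and $\operatorname{eff}_{\rm dc}(B)\le D^{-c}$.

*Proof.* Regarding statement (i), cross ratios are conserved, so $a_{1j}a_{il}\le D(B)\,a_{ij}a_{1l}$. Summing over $l$ gives $a_{1j}\le D(B)\,a_{ij}$. Thus $w^\top Ap\ge(Ap)_1/D(B)$. Member 1 appraises everyone, so Lemma 4(i) gives $\langle(Ap)_1\rangle_T\ge\bar p_T-O(1/T)$. Lemma 4(ii) completes the argument.

Regarding statement (ii), put $\omega=D^{-1/2}$. In the all-ones matrix, replace entries $(1,2)$ and $(2,1)$ by $\omega$, and normalize the rows to obtain $B$. Then $D(B)=D$. Let $B^0$ be $B$ with these two entries set to zero. For $B^0$ we have $c_1=c_2=1$ and $z_k=x_k-x_3$.

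For small $\rho>0$, take
$$\phi(s)=100e^{-s/\rho}+\rho s^{-1/2},\qquad \alpha=\rho/10,\qquad \delta=\rho^2,\qquad \kappa=\rho.$$
This $\phi$ satisfies Assumption 1, with $\phi(10\alpha)\ge22$, $P\le101$, and $\int_0^1\phi\le102\rho$. As $\rho\to0$, we have $\phi(1/4)\to0$, $U_1(\alpha)=\ln\rho+O(1)$, and
$$U_2(3\delta)\ge22\ln\frac1{3\rho}+2\ln(3\rho^2)\to\infty.$$
So Lemma 6 applies to $B^0$ with $Z=203C\ln(1/\rho)$. Then $N\le C'\ln(1/\rho)$ for an absolute constant $C'$. Now set $\rho=\omega^{1/(5C')}$, which is small when $D$ is large. This ensures $\omega\le e^{-5N}$.

While $|z_1|,|z_2|\le N+1$, the matrices $\mathcal A^{\{1,2,3\}}(x)$ built from $B$ and from $B^0$ differ entrywise by at most $\omega e^{2N+2}\le\epsilon/2$. During that time, an $\epsilon/2$-trajectory for $B$ is an $\epsilon$-trajectory for $B^0$. If it starts in the trap, it obeys $|z_k|\le N$ and so never leaves this region. The same set is therefore a trap for $B$, with tolerance $\epsilon/2$.

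Add the other members by Lemma 7, with parameters so small that $\sum_{j>3}\int_0^1p_j\le\rho^2$. Then $\mathcal H_{\rm tot}\le205\rho^2+2\rho\sqrt{w_3}$, while $\mathcal H^*\ge p^*\ge\rho$. For large $D$,
$$\operatorname{eff}_{\rm dc}(B)\le205\rho+2\sqrt{10\rho/Z}\le\sqrt\rho=D^{-1/(20C')}.\qquad∎$$

### Case study for a team of three

The traps above consist of very uneven appraisals. On a path of three members, the dynamics can produce such appraisals from any initial ones, including uniform appraisals of oneself and one's neighbors. They can do so even though the optimum is locally attracting.

**Lemma 10 (Entering the trap, and stability of the optimum).** Consider (1) with donor-controlled flow, $n=3$, and an admissible $B$ with $b_{12}=b_{21}=0$. Then

(i) for $\gamma\in[1/2,1)$, the team in Theorem 8 can be chosen so that its conclusions hold for $A(0)=B$ and a nonempty open set of initial workloads;

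(ii) for every team, $[B]\times\operatorname{int}(\Delta_3)$ contains an equilibrium $(A^*,w^{\rm opt})$ that is locally exponentially stable within this manifold.

*Proof.* Regarding statement (i), use the team from the proof of Theorem 8 with $\rho\le1/200$. The parameters $\delta$ and $Z$ are chosen below. Start from $x(0)=0$ and $w(0)=(1-2\omega,\omega,\omega)$, where $0<\omega\le1/100$. Let $\sigma=\sigma_1(0)$ and $\tau=\sigma/10$.

On $[0,\tau]$ we have $w_k(t)\ge w_k(0)e^{-t}$, so $w_1>3/4$. Thus $z_1$ decreases, $\dot u\ge3\sigma/4-u$, and $u\ge\sigma t/2$. It follows that
$$\int_0^\tau u^{-\beta}dt\le\int_0^\tau(\sigma t/2)^{-1/2}dt\le1.$$
Hence $z_k\ge z_k(0)-1$, $\psi_1\le\psi_1(0)+1$, and $\pi_2\ge\pi_2(0)/e$. Since $\dot w_2\ge\pi_2u-w_2$, both $u(\tau)$ and $w_2(\tau)$ exceed a positive constant that depends only on $B$. Choose $\delta$ small and then $Z$ large, with $Z>|z_1(0)|+|z_2(0)|$. For every $\omega$, all conditions in (7) for $i=1$ then hold strictly at time $\tau$, except possibly those on $z_2$.

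If $\omega=1/100$, then $w_2\ge\rho$ on $[0,\tau]$, so $z_2(\tau)\le z_2(0)<13Z$. For every $\omega$ we have $u\le\omega+t$ and $w_2\le2\omega+t^2$. Because $\gamma\ge1/2$,
$$z_2(\tau)\ge z_2(0)-1+\rho^\gamma\int_0^\tau(2\omega+t^2)^{-\gamma}dt\to\infty\quad\text{as }\omega\to0.$$
By continuity, some $\omega$ gives $z_2(\tau)=13Z$. That solution is in the trap at time $\tau$, and so are the solutions from nearby initial workloads.

Regarding statement (ii), irreducibility makes the function $\sum_iw_i^{\rm opt}\ln\sum_kb_{ik}e^{x_k-x_i}$ coercive modulo $\mathbf 1$. Its gradient is $\mathcal A(x)^\top w^{\rm opt}-w^{\rm opt}$. A minimizer $x^*$ therefore gives an equilibrium with appraisal matrix $A=A^*=\mathcal A(x^*)$.

Let $W=\operatorname{diag}(w^{\rm opt})$. On a path, stationarity implies $WA=A^\top W$. Thus $A$ is self-adjoint for the inner product defined by $W$. Since $A$ is primitive, its spectrum on the orthogonal complement of $\mathbf 1$ lies in $(-1,1)$. Inverses below are taken on this complement.

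Write $w=W(\mathbf 1+r)$ and $\chi=x-x^*$ modulo $\mathbf 1$. The vector $r$ lies in the complement, and the linearized dynamics are
$$\dot r=-(I-A)r+(I-A^2)\chi,\qquad \dot\chi=-\Gamma r,$$
where $\Gamma$ is diagonal with positive entries $-w_i^{\rm opt}p_i'(w_i^{\rm opt})$. The positive definite form
$$V=\dot r^\top W(I-A^2)^{-1}\dot r+r^\top W\Gamma r$$
satisfies $\dot V=-2\dot r^\top W(I+A)^{-1}\dot r\le0$. If $\dot r\equiv0$, then $\Gamma r$ is a multiple of $\mathbf 1$. In that case $r^\top W\Gamma r=0$, so $r=0$ and $\chi=0$ modulo $\mathbf 1$. By LaSalle's principle the linearization is asymptotically stable, which proves the claim. ∎

## V. Performance Analysis for Average-Appraisal Work Flow

Under average-appraisal flow, the opinion of an idle member counts as much as that of a busy one. The worst case then depends only on the zero pattern, and it can be computed exactly without assuming reciprocity.

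**Theorem 11 (Exact efficiency of average-appraisal flow).** Consider (1) with average-appraisal flow and an admissible $B$. Then

(i) every solution with $A(0)\in[B]$ satisfies (3) with $\lambda=d(B)/n$;

(ii) $\operatorname{eff}_{\rm aa}(B)=d(B)/n$, and this value is approached by power laws with a common exponent.

*Proof.* Regarding statement (i), fix $T$ and choose $j$ with $\langle p_j\rangle_T=\bar p_T$. At least $d(B)$ members $i$ appraise $j$, and each has $\langle(Ap)_i\rangle_T\ge\bar p_T-O(1/T)$ by Lemma 4(i). The other entries of $Ap$ are nonnegative. So Lemma 4(ii) applies with $\lambda=d(B)/n$.

Regarding statement (ii), let column $j$ have exactly $d(B)$ positive entries. As observed in [1, Lemma 11], $\dot w_j\le-w_j+d(B)/n$, so $\limsup_t w_j\le d(B)/n$. Take $p_j(s)=s^{-\gamma}$ and $p_i(s)=\gamma s^{-\gamma}$ for $i\ne j$. Then $\mathcal H^*\ge1/(1-\gamma)$, and
$$\limsup_{T\to\infty}\frac{\langle\mathcal H_{\rm tot}\rangle_T}{\mathcal H^*}\le\Big(\frac{d(B)}n\Big)^{1-\gamma}+n\gamma.$$
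Letting $\gamma\to0$ matches the bound in statement (i). ∎

## VI. Conclusion

On reciprocal networks, the worst-case efficiencies of the two work flows are as follows.

| Network | Donor-controlled | Average-appraisal |
|---|---|---|
| Complete | at least $1/D$; at most $D^{-c}$ for some matrices when $n\ge3$ and $D$ is large | $1$ |
| Incomplete | $0$ | $d/n$ |

Under Assumption 1 alone, the convergence results of [1] for donor-controlled flow therefore extend to no incomplete reciprocal network, even as an approximate guarantee in time average. Average-appraisal flow can miss the optimum, but its loss is bounded by the network.

Three questions remain. The best exponent between $c$ and $1$ on complete networks is not determined here. Donor-controlled flow on networks with one-way links is not classified. Finally, our power law examples give the expert a much smaller exponent than the other members. They fall outside the common-exponent Assumption 2 of [1], and they leave open how large the loss can be when the ratio of the exponents is bounded.
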